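# A Short Proof of the Regret Bound for Trace-UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of dividing $n$ random contexts among several linear models with unknown noise levels, so that the worst prediction error is small. Riquelme, Ghavamzadeh and Lazaric (2017) showed that their algorithm Trace-UCB has regret of order $\sigma_{\min}^{-2}(d/(\lambda_{\min}n))^{3/2}$, up to a logarithmic factor. We give a short proof of this theorem. A pigeonhole argument bounds the error of every model in terms of scores at deterministic sample sizes, and chi-squared moments control those scores. The resulting bound has explicit constants, is linear in the dimension $d$, and holds even without regularization. We also show that the logarithmic factor cannot be removed.

## 1. Introduction

We consider a learner who must fit $m$ linear regressions from a common budget of samples and is judged by the worst fit. Two things determine the error of each fit: **1)** the noise level of the model, which is unknown, and **2)** the random contexts that the model happens to receive. In a clinical trial, for example, a treatment may need more patients because its outcomes vary widely, or because its patients so far are too much alike.

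Without contexts, this is the active learning problem of Antos et al. (2008), who obtained regret $\widetilde O(n^{-3/2})$ by forced sampling. Carpentier et al. (2011) reached the same rate with upper confidence bounds on the variances. They compare each arm with one that has received more than its share, deduce bounds on the numbers of pulls, and convert these into regret. Aznag et al. (2025; 2026) give sharper upper bounds and local minimax lower bounds in the context-free setting. Riquelme et al. (2017), henceforth RGL, introduced the contextual problem and Trace-UCB. Their analysis also goes through the numbers of pulls, and adds random matrix estimates and an inductive computation of the conditional law of the least-squares estimator. Wei et al. (2025) treat a contextual variant with a different algorithm and objective. We know of no other proof of the regret bound for Trace-UCB.

**Contributions.** We prove the main regret bound of RGL (their Theorem 6) for the same algorithm under the same model. The proof needs no bound on the numbers of pulls, no eigenvalue concentration, and no recursive least-squares formulas. It uses only standard facts about Gaussian and chi-squared variables. It also improves $d^{3/2}$ to $d$ and covers ordinary least squares.

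Several ingredients are borrowed. The comparison with an over-sampled arm comes from Carpentier et al. (2011). Evaluating an index at a fixed sample size is standard for cumulative regret (Lattimore & Szepesvári, 2020, Chapter 7). The independence of a Gaussian sample mean from a variance-based stopping rule goes back to Robbins (1959), and both Carpentier et al. and RGL use versions of it. The comparison of ridge regression with least squares is due to Theobald (1974). What we add is a way to combine these ideas that bounds the loss directly.

## 2. Preliminaries

**The problem.** Each instance $i\in[m]$ has a parameter $\beta_i\in\mathbb R^d$ and a noise variance $\sigma_i^2>0$. In round $t\le n$, a context $X_t\sim\mathcal N(0,\Sigma)$ is drawn independently of the past. The learner picks an instance $I_t$ and sees $X_t^{\mathsf T}\beta_{I_t}$ plus independent $\mathcal N(0,\sigma_{I_t}^2)$ noise. If it finally returns estimates $\hat\beta_i$, its loss is

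$$L_n=\max_{i\in[m]}\mathbb E\|\hat\beta_i-\beta_i\|_\Sigma^2,\qquad \|v\|_\Sigma^2=v^{\mathsf T}\Sigma v.$$

As in RGL, the learner knows the positive definite matrix $\Sigma$ and a number $R\ge\sigma_{\max}^2$. We write

$$N=n-m(d+1),\qquad \lambda_i=\frac{\sigma_i^2}{\sum_j\sigma_j^2},\qquad \lambda_{\min}=\min_i\lambda_i .$$

**Statistics at a fixed sample size.** The algorithms below choose $I_t$ without looking at $X_t$. We may therefore draw in advance an independent i.i.d. sequence of samples for each instance, and reveal the next one whenever that instance is selected.

For $k>d$, let $\mathbf X\in\mathbb R^{k\times d}$ and $\mathbf Y=\mathbf X\beta_i+\boldsymbol\epsilon$ hold the first $k$ samples of instance $i$. Almost surely $\mathbf X$ has rank $d$. With $\mathbf P$ the orthogonal projection onto its column space, define

$$\mathbf S_i(k)=\mathbf X^{\mathsf T}\mathbf X,\qquad T_i(k)=\operatorname{Tr}\big(\Sigma\,\mathbf S_i(k)^{-1}\big),\qquad \hat\sigma_i^2(k)=\frac{\|(\mathbf I-\mathbf P)\mathbf Y\|^2}{k-d}.$$

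The matrix $\mathbf S_i(k)$ increases with $k$ in the semidefinite order, so **$T_i(k)$ is nonincreasing in $k$**.

For a random variable $Z$, let $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. We use four standard facts, in which $r\ge1$ is a deterministic integer.

**(F1)** *The variable $r\hat\sigma_i^2(d+r)/\sigma_i^2$ is $\chi_r^2$ and is independent of the contexts.* Indeed, given the contexts, $\mathbf I-\mathbf P$ projects the noise onto a subspace of dimension $r$.

**(F2)** *$T_i(d+r)$ is a sum of $d$ possibly dependent variables, each distributed as $1/\chi^2_{r+1}$.* Indeed, $T_i(d+r)=\operatorname{Tr}((\mathbf G^{\mathsf T}\mathbf G)^{-1})$ for the standard Gaussian matrix $\mathbf G=\mathbf X\Sigma^{-1/2}$. Each diagonal entry of this inverse is the inverse squared distance from one column of $\mathbf G$ to the span of the other $d-1$.

**(F3)** *For integers $1\le p<r/2$, we have $\|\chi_r^2\|_p\le r+2p$ and $\|1/\chi_{r+1}^2\|_p\le 1/(r-2p)$.* The two $p$-th moments are $\prod_{a=0}^{p-1}(r+2a)$ and $\prod_{a=1}^{p}(r+1-2a)^{-1}$.

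**(F4)** *For $z>0$, each of the events $\{\chi_r^2\le r-2\sqrt{rz}\}$ and $\{\chi_r^2\ge r+2\sqrt{rz}+2z\}$ has probability at most $e^{-z}$* (Laurent & Massart, 2000, Lemma 1).

**Optimal static allocation.** By (F2), ordinary least squares (OLS) on a fixed number $k_i>d+1$ of samples has expected error $\sigma_i^2\,\mathbb ET_i(k_i)=d\sigma_i^2/(k_i-d-1)$. Subject to $\sum_ik_i=n$, the largest error is minimized at $k_i^*=d+1+\lambda_iN$, where it equals

$$L_n^*=\frac{d\sum_j\sigma_j^2}{N}=\frac{d\sigma_i^2}{\lambda_iN}\quad\text{for every }i. \tag{1}$$

The regret is $R_n=L_n-L_n^*$. Like RGL, we ignore rounding in (1). Restricting to integer allocations could only increase $L_n^*$.

## 3. The Trace-UCB Algorithm

We first restate the algorithm of RGL in our notation. It has parameters $\delta\in(0,1]$ and $\lambda\ge0$. Put

$$\ell=\log\frac{2mn}{\delta},\qquad b=8R\ell,\qquad U_i(k)=\hat\sigma_i^2(k)+\frac{b}{\sqrt{k-d}},\qquad s_i(k)=U_i(k)\,T_i(k).$$

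> **Algorithm 1 (Trace-UCB).**
> 1. Take $d+1$ samples from every instance.
> 2. In each of the remaining $N$ rounds, select the instance with the largest score $s_i(k_i)$, where $k_i$ is its current number of samples. Break ties in a fixed order.
> 3. For each instance, return the ridge estimate $\hat\beta_i^\lambda=(\mathbf X^{\mathsf T}\mathbf X+\lambda\mathbf I)^{-1}\mathbf X^{\mathsf T}\mathbf Y$ computed from all its samples.

RGL take $\lambda=O(1/n)$. We denote by $K_i$ the final number of samples of instance $i$.

**Intuition.** The score $s_i(k)$ is an optimistic estimate of $\sigma_i^2T_i(k)$. Our first lemma shows that this quantity controls the error even at the random sample size $K_i$. It will therefore be enough to bound scores.

**Lemma 1.** *Let $\kappa=\max\{1,\ \max_j\lambda\|\beta_j\|^2/(2\sigma_j^2)\}$. For every instance $i$,*

$$\mathbb E\|\hat\beta_i^\lambda-\beta_i\|_\Sigma^2\le\kappa\,\mathbb E\big[\sigma_i^2T_i(K_i)\big].$$

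*Proof.* See Appendix A.

**Remark 1 (regularization).** We have $\kappa=1$ for OLS. If $\lambda\le c/n$, then $\kappa=1$ as soon as $n\ge c\max_j\|\beta_j\|^2/(2\sigma_j^2)$.

**Checkpoints.** We inspect the score of each instance at a single deterministic sample size, close to its optimal allocation. Define

$$r_j=\lceil\lambda_jN\rceil,\qquad M=\max_{j\in[m]}s_j(d+r_j),\qquad \rho_i=\max_{d<k\le n}\frac{\sigma_i^2}{U_i(k)}.$$

Thus $M$ is the largest checkpoint score, and $\rho_i\le1$ unless a confidence bound of instance $i$ fails. Both are defined from the pre-drawn samples, with no reference to the decisions of the algorithm.

**Proposition 2.** *Suppose that $\lambda_{\min}N\ge64$, and put $x=(\lambda_{\min}N)^{-1/2}$ and $B=b/\sigma_{\min}^2$. Then*

$$\|M\|_2\le L_n^*\,(1+Bx)\,e^{(7+\log m)x}\qquad\text{and}\qquad\|\rho_i\|_2\le e^{x}\quad\text{for every }i.$$

*Proof.* See Appendix B.

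**Performance Analysis.** The selection rule links the final errors to the checkpoints through a deterministic inequality, proved in Appendix C.1.

**Lemma 3.** *If $N\ge1$, then $\sigma_i^2T_i(K_i)\le\rho_iM$ on every run and for every instance $i$.*

These three statements give the regret bound, proved in Appendix C.2.

**Theorem 4.** *Let $\delta\in(0,1]$, $\lambda\ge0$ and $\lambda_{\min}N\ge(8+\log m)^2$. The loss of Trace-UCB satisfies*

$$L_n\le\kappa\left(L_n^*+\frac{32\,R\ell\,d}{(\lambda_{\min}N)^{3/2}}\right). \tag{2}$$

*In particular, if $\lambda=O(1/n)$, then for all sufficiently large $n$,*

$$R_n\le\frac{91\,R\ell\,d}{(\lambda_{\min}n)^{3/2}}\le 91\,R\ell\,\sigma_{\max}^2\cdot\frac1{\sigma_{\min}^2}\Big(\frac{d}{\lambda_{\min}n}\Big)^{3/2}. \tag{3}$$

The last expression is the bound in Theorem 6 of RGL. Their $O(\cdot)$ absorbs the same prefactor, since their Appendix D.2 drops both $C_\Delta=16R\ell$ and a factor $\sigma_i^2$. The middle expression is smaller by a factor $\sqrt d\,\sigma_{\max}^2/\sigma_{\min}^2$.

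**Remark 2 (size of the budget).** The statement of RGL is asymptotic in $n$, and the explicit condition in Theorem 4 is milder than what their argument needs. For the least noisy instance, their bound on the number of pulls (their Theorem 5) improves on the trivial $K_i\ge d+1$ only if $\lambda_{\min}N>16\ell\sqrt{nd/\lambda_{\min}}$. This already forces $\lambda_{\min}N>256\ell^2\ge(8+\log m)^2$.

**Sketch of the proof of Theorem 4.** There are three steps. **1)** The algorithm sees the responses only through residuals, and the last residual vector determines all earlier ones. This gives Lemma 1 and replaces Appendices B and E of RGL. **2)** Some instance must be selected at its checkpoint. At that moment every score is at most $M$, and afterwards the traces can only decrease. This gives Lemma 3 and replaces their analysis of the numbers of pulls. **3)** The Cauchy–Schwarz inequality bounds $\mathbb E[\rho_iM]$. Since $M$ involves just one sample size per instance, chi-squared moments replace their time-uniform eigenvalue bounds.

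The next result plays no part in this proof. It shows that the notation $O(n^{-3/2})$ in RGL must be read as hiding a logarithm.

**Proposition 5.** *Fix $R$ and a problem whose variances are not all equal, and let $\lambda_{\max}=\max_j\lambda_j$. If $\lambda=O(1/n)$ and $\log(1/\delta)=O(\log n)$, then*

$$\liminf_{n\to\infty}\frac{N^{3/2}R_n}{8R\ell\,d}\ \ge\ \sum_j\lambda_j^{-1/2}-\lambda_{\max}^{-3/2}\ >\ 0.$$

*Together with Theorem 4, this gives $R_n=\Theta(n^{-3/2}\log n)$.*

*Proof.* See Appendix D.

**Remark 3 (the random loss).** RGL separately state a high-probability bound on $\max_i\|\hat\beta_i^\lambda-\beta_i\|_\Sigma^2$ (their Theorem 7). We do not reprove it, and its leading term needs a correction. For $m=1$, the variable $n\|\hat\beta_1^\lambda-\beta_1\|_\Sigma^2/\sigma_1^2$ converges in law to $\chi_d^2$, so that statement would imply $\mathbb P(\chi_d^2>d+2\log(3/\delta))\le\delta$. This fails for $\delta=1/4$ and large $d$, because the left side tends to $1/2$.

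## 4. Conclusions

We derived the regret bound for Trace-UCB from a property of residuals, a pigeonhole argument, and chi-squared estimates. The score already estimates the loss, so the allocation itself never has to be analyzed. The bound is linear in the dimension, does not require ridge regularization, and has the exact order in $n$ whenever the variances differ.

## Appendix A. Loss of the Returned Estimates (Proof of Lemma 1)

Fix $i$ and a deterministic $k$ with $d<k\le n$. Let $\mathbf X,\mathbf Y,\boldsymbol\epsilon,\mathbf P$ be as in Section 2, and write $\mathbf S=\mathbf S_i(k)$ and $\mathbf W=(\mathbf S+\lambda\mathbf I)^{-1}$. Let $\mathcal G$ be the $\sigma$-algebra generated by all contexts, the noise of the other instances, and the residual vector

$$\mathbf e=(\mathbf I-\mathbf P)\mathbf Y=(\mathbf I-\mathbf P)\boldsymbol\epsilon.$$

Given the contexts, $\mathbf X^{\mathsf T}\boldsymbol\epsilon$ and $\mathbf e$ are jointly Gaussian, and they are uncorrelated because $\mathbf X^{\mathsf T}(\mathbf I-\mathbf P)=0$. Hence, given $\mathcal G$, the vector $\mathbf X^{\mathsf T}\boldsymbol\epsilon$ has law $\mathcal N(0,\sigma_i^2\mathbf S)$.

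We claim that $\{K_i=k\}\in\mathcal G$. The vectors $\mathbf Y$ and $\mathbf e$ differ by a linear combination of the columns of $\mathbf X$, and this remains true if we keep only the first $l$ rows. So for $d<l\le k$, replacing $\mathbf Y$ by $\mathbf e$ leaves $\hat\sigma_i^2(l)$ unchanged, and $s_i(l)$ is $\mathcal G$-measurable. All scores of the other instances are $\mathcal G$-measurable too. These scores determine the selections until the budget ends or $i$ is selected for the $(k+1)$-st time, which proves the claim.

On $\{K_i=k\}$ we have $\hat\beta_i^\lambda-\beta_i=\mathbf W(\mathbf X^{\mathsf T}\boldsymbol\epsilon-\lambda\beta_i)$. On this event, therefore,

$$\mathbb E\big[\|\hat\beta_i^\lambda-\beta_i\|_\Sigma^2\,\big|\,\mathcal G\big]=\operatorname{Tr}\Big(\Sigma\,\mathbf W\big(\sigma_i^2\mathbf S+\lambda^2\beta_i\beta_i^{\mathsf T}\big)\mathbf W\Big). \tag{4}$$

The definition of $\kappa$ gives $\sigma_i^2\mathbf S+\lambda^2\beta_i\beta_i^{\mathsf T}\preceq\kappa\sigma_i^2(\mathbf S+2\lambda\mathbf I)$. Moreover, $\mathbf W(\mathbf S+2\lambda\mathbf I)\mathbf W\preceq\mathbf S^{-1}$, since $\mu(\mu+2\lambda)\le(\mu+\lambda)^2$ for every eigenvalue $\mu$ of $\mathbf S$. Thus (4) is at most $\kappa\sigma_i^2T_i(k)$. Integrating over $\{K_i=k\}$ and summing over $k$ proves the lemma. ∎

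## Appendix B. Moment Inequalities (Proof of Proposition 2)

**The checkpoint scores.** We have $x\le1/8$. Take $p=\lceil1/x\rceil\ge8$. Since $r_j\ge x^{-2}$,

$$\frac{2p}{r_j}\le2x+2x^2\le3x<1\qquad\text{and}\qquad\frac{b}{\sigma_j^2\sqrt{r_j}}\le Bx.$$

By (F1)–(F3) and the triangle inequality in $L^p$,

$$\|U_j(d+r_j)\|_p\le\sigma_j^2(1+3x+Bx),\qquad\|T_j(d+r_j)\|_p\le\frac{d}{r_j(1-3x)}.$$

These two variables are independent by (F1), and $d\sigma_j^2/r_j\le L_n^*$ by (1). Hence

$$\|s_j(d+r_j)\|_p\le L_n^*(1+Bx)\,\frac{1+3x}{1-3x}\le L_n^*(1+Bx)\,e^{7x},$$

where we used $\log\frac{1+3x}{1-3x}\le\frac{6x}{1-9x^2}\le7x$. As $M^p\le\sum_js_j(d+r_j)^p$ and $m^{1/p}\le e^{x\log m}$, we conclude that

$$\|M\|_2\le\|M\|_p\le L_n^*(1+Bx)\,e^{(7+\log m)x}.$$

**The confidence bounds.** Since $n\ge64$, we have $\ell\ge\log n\ge1$. So $U_i(k)\ge b/\sqrt n\ge\sigma_i^2/\sqrt n$ for $d<k\le n$, and $\rho_i^2\le n$ always.

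If $U_i(d+r)<\sigma_i^2$, then the $\chi_r^2$ variable in (F1) is below $r-8\ell\sqrt r$. By (F4), this has probability at most $e^{-16\ell^2}\le n^{-3}$. A union bound over $r$ gives $\mathbb P(\rho_i>1)\le n^{-2}$. Therefore $\mathbb E\rho_i^2\le1+1/n\le e^{2x}$. ∎

## Appendix C. Performance Guarantees for Trace-UCB

### C.1. Comparison with the Checkpoints (Proof of Lemma 3)

Since $\sum_j(K_j-d-1)=N=\sum_j\lambda_jN$, some instance $j$ has $K_j-d-1\ge\lambda_jN$. The left side is an integer, so $K_j>d+r_j\ge d+1$. Hence, in some round of step 2, instance $j$ was selected while holding exactly $d+r_j$ samples.

In that round, instance $i$ held some number $k\le K_i$ of samples, and its score was at most that of $j$. Because $T_i$ is nonincreasing,

$$\sigma_i^2T_i(K_i)\le\sigma_i^2T_i(k)\le\rho_i\,s_i(k)\le\rho_i\,s_j(d+r_j)\le\rho_iM.\qquad∎$$

### C.2. Regret Bound (Proof of Theorem 4)

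Let $y=(8+\log m)x$, so that $y\le1$ by hypothesis. Lemmas 1 and 3, the Cauchy–Schwarz inequality and Proposition 2 give

$$L_n\le\kappa\max_i\|\rho_i\|_2\|M\|_2\le\kappa L_n^*(1+Bx)e^{y}\le\kappa L_n^*(1+2y+3Bx).$$

The last step uses $e^y\le1+2y\le3$ on $[0,1]$. Since $B\ge8\log(2mn)\ge16+2\log m$, we have $2y\le Bx$. So $L_n\le\kappa(L_n^*+4BxL_n^*)$. By (1), $L_n^*=d\sigma_{\min}^2x^2$, whence $4BxL_n^*=4bdx^3$. This proves (2).

Now let $\lambda=O(1/n)$. For all large $n$ the condition on the budget holds, $\kappa=1$, and $N\ge n/2$. Then (3) follows from $32\cdot2^{3/2}<91$. ∎

## Appendix D. Necessity of the Logarithm (Proof of Proposition 5)

The idea is that the exploration bonus favors the less noisy instances, so the noisiest one receives too few samples. Throughout, $n$ is large, and every $o(\cdot)$ term has a deterministic bound that may depend on the fixed problem.

**Shifted checkpoints.** Let instance 1 have the largest variance, and set

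$$\theta=\frac b{\sqrt N}=\Theta\Big(\frac{\log n}{\sqrt n}\Big),\qquad c_j=\frac1{\sigma_j^2\sqrt{\lambda_j}},\qquad\bar c=\sum_j\lambda_jc_j .$$

The variances are not all equal, so $\bar c>c_1$. Fix $\eta>0$, and let $\gamma_1=\bar c-\eta$ and $\gamma_j=\bar c$ for $j\ne1$. Define

$$a_j=\big\lceil\lambda_jN\big(1+\theta(c_j-\gamma_j)\big)\big\rceil .$$

Then $1\le a_j\le n$ and $\sum_ja_j\ge N(1+\theta\eta\lambda_1)>N+m$. By (1),

$$\frac{d\sigma_j^2}{a_j}=L_n^*\big(1+\theta(\gamma_j-c_j)+o(\theta)\big),\qquad\frac d{a_j}\Big(\sigma_j^2+\frac b{\sqrt{a_j}}\Big)=L_n^*\big(1+\theta\gamma_j+o(\theta)\big). \tag{5}$$

**Instance 1 is under-sampled.** Take $z=2\log n$, so that $\sqrt{z/n}=o(\theta)$. By (F1), (F2), (F4) and a union bound, there is an event $\mathcal E$ of probability $1-O(1/n)$ on which, for all $j$ and all $1\le r\le n$,

$$\hat\sigma_j^2(d+r)\ge\sigma_j^2\big(1-2\sqrt{z/r}\big),\qquad\hat\sigma_j^2(d+a_j)=\sigma_j^2(1+o(\theta)),\qquad T_j(d+a_j)=\frac d{a_j}(1+o(\theta)).$$

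Work on $\mathcal E$. Since $b>2\sigma_j^2\sqrt z$, for $1\le r\le a_j$ we have

$$U_j(d+r)\ge\sigma_j^2+\frac{b-2\sigma_j^2\sqrt z}{\sqrt{a_j}},\qquad T_j(d+r)\ge T_j(d+a_j).$$

With (5), this shows that for every $j\ne1$ and $1\le r\le a_j$,

$$s_j(d+r)\ge L_n^*\big(1+\theta\bar c-o(\theta)\big)>L_n^*\big(1+\theta\gamma_1+o(\theta)\big)\ge s_1(d+a_1).$$

So instance 1 can be selected while holding $d+a_1$ samples only if every other instance $j$ holds more than $d+a_j$. That would take more than $md+N+m=n$ samples. Hence $K_1\le d+a_1$, and (5) gives

$$\sigma_1^2T_1(K_1)\ge L_n^*\big(1+\theta(\bar c-c_1-\eta)-o(\theta)\big)\quad\text{on }\mathcal E. \tag{6}$$

**From the trace to the loss.** Let $\mathbf S=\mathbf S_1(K_1)$ and $\mathbf W=(\mathbf S+\lambda\mathbf I)^{-1}$. Dropping the bias term in (4) yields

$$L_n\ge\sigma_1^2\,\mathbb E\operatorname{Tr}(\Sigma\mathbf W\mathbf S\mathbf W)\ge\mathbb E\Big[\big(1+\lambda\|\mathbf S^{-1}\|\big)^{-2}\sigma_1^2T_1(K_1)\Big],$$

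where $\|\cdot\|$ is the operator norm. We have $\|\mathbf S^{-1}\|\le\|\Sigma^{-1}\|\,T_1(d+1)$. By (F2),

$$\mathbb P\big(T_1(d+1)>d\sqrt n\big)\le d\,\mathbb P\big(\chi_2^2<n^{-1/2}\big)\le\frac d{2\sqrt n}.$$

Outside an event of probability $O(n^{-1/2})=o(\theta)$, therefore, (6) holds and $\lambda\|\mathbf S^{-1}\|=O(n^{-1/2})=o(\theta)$. It follows that

$$R_n\ge L_n^*\,\theta\,\big(\bar c-c_1-\eta-o(1)\big).$$

Finally, $L_n^*\theta(\bar c-c_1)=bdN^{-3/2}\big(\sum_j\lambda_j^{-1/2}-\lambda_{\max}^{-3/2}\big)$. Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎
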